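\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand\R{\mathbb{R}}
\newcommand\cS{\mathcal{S}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cT{\mathcal{T}}
\newcommand\cN{\mathcal{N}}
\newcommand\cX{\mathcal{X}}
\newcommand\cW{\mathcal{W}}
\newcommand\cF{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE \bf
Exact Bounds for Non-Submodular Greedy Maximization with Limited Information and an Optimal Local Selection Rule
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents that choose actions in sequence to maximize a normalized, monotone objective that need not be submodular, where each agent observes only some earlier choices. Biggs, McMahon, Baldoni, and Stilwell bounded the performance of the greedy algorithm in terms of the generalized curvature $\alpha$, the inverse generalized curvature $\beta$, the planning accuracy $\eta$, and the fractional clique cover number $k$ of the communication graph. We replace their limited-information bound by the exact worst-case ratio for all values of these parameters. We then modify the selection step to obtain the ratio $q\,(1-\alpha+\alpha/(k+q))$, where $q=(1-\beta)/\eta$. For $0<\alpha<1$ this strictly exceeds the worst-case ratio of the greedy algorithm, even under perfect communication. Finally, we prove that no rule based on locally available values of the objective, randomized or not, can guarantee more.
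\end{abstract}

\section{INTRODUCTION}
Choosing one action for each member of a team so as to maximize a joint reward is intractable in general. A common remedy is the \textit{greedy algorithm}, in which the agents take turns and each adds the action of largest marginal reward given the choices it has heard about. Its performance suffers when the reward is not submodular, when planning is inexact, and when messages are lost. We ask exactly how much these effects cost in combination, and how much of the cost a better selection rule can avoid.

For monotone submodular objectives and perfect communication, the greedy algorithm attains $1/2$ of the optimum \cite{fisher}, and $1/(1+\alpha)$ when the curvature is $\alpha$ \cite{conforti}. Planning that is accurate only to a factor $\eta$ gives $1/(1+\eta)$ \cite{singh}. Limited information was modeled by a graph $G$ in \cite{gharesifard}, and the guarantee $1/(1+k)$ was proved in \cite{grimsman}, where $k$ is the fractional clique cover number of $G$.

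Guarantees under matroid constraints for non-submodular objectives appear in \cite{bai,gatmiry,nong}. Biggs et al.\ \cite{biggs} treated all three effects together, using the curvatures $\alpha$ and $\beta$ of \cite{bogunovic}. They proved the ratio
\begin{equation}\label{eq.old1}
\frac{1-\beta}{\eta+(1-\beta)\alpha}
\end{equation}
for perfect communication, and the ratio
\begin{equation}\label{eq.old2}
\frac{(1-\beta)^2}{(1-\beta)^2+(\alpha+\eta-1+\beta-\alpha\beta)k}
\end{equation}
for a general graph. Since \eqref{eq.old2} falls short of \eqref{eq.old1} at $k=1$, they suggested that it could be tightened. We know of no later improvement of either bound in this generality.

\textbf{Contributions:} Our first contribution, Theorem \ref{thm.greedy}, is the exact worst-case ratio of the greedy algorithm for every $(\alpha,\beta,\eta,k)$. It improves \eqref{eq.old2} and shows that going beyond \eqref{eq.old1} requires a different algorithm. Our second contribution, Theorem \ref{thm.cautious}, is a variant of the greedy algorithm that uses the same messages and improves both \eqref{eq.old1} and \eqref{eq.old2} to
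\begin{equation}\label{eq.opt}
q\left(1-\alpha+\frac{\alpha}{k+q}\right),\qquad q=\frac{1-\beta}{\eta}.
\end{equation}
Our third contribution, Theorem \ref{thm.hard}, is that \eqref{eq.opt} is optimal among all local rules, for every $(\alpha,\beta,\eta,k)$.

The closest work to our first contribution, besides \cite{biggs}, is \cite{grimsman,sun}. We use the exchange argument of \cite{conforti,biggs} and the averaging over cliques of \cite{grimsman}. For submodular objectives and integer $k$, a guarantee of the form $(k-(k-1)\alpha)/(k+\alpha)$ appears in work on parallel execution \cite{sun}. Theorem \ref{thm.greedy} has this form when $\beta=0$ and $\eta=1$.

The closest work to our other contributions is that of Konda et al.\ \cite{konda}. For resource allocation games with concave welfare rules and full information, they show that the best utility design raises $1/(1+\alpha)$ to $1-\alpha/2$. This is the value of \eqref{eq.opt} at $q=k=1$. Our result requires neither a resource structure, nor submodularity, nor full information. Exploiting curvature by reweighting a linear term is an idea of \cite{svw}, and a multiple of the gradient at the origin is used for continuous objectives in \cite{origin}. The singleton term in our rule is of this kind. Hiding an optimal solution among indistinguishable elements is a classical technique for impossibility results \cite{nw}.

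\textbf{Paper Overview:} Section \ref{sec.prelim} fixes the model and Section \ref{sec.properties} the class of objectives. Section \ref{sec.bounds} states the three theorems, Section \ref{sec.example} evaluates them for a search application, and Section \ref{sec.conclusions} concludes. The appendices contain all proofs.

\section{Mathematical Preliminaries}\label{sec.prelim}
The agents $1,\ldots,N$ have finite, non-empty, pairwise disjoint action sets $\cX_i$ with union $\mathcal{V}$. A subset of $\mathcal{V}$ is \textit{feasible} if it has at most one element in each $\cX_i$. The objective is $f:2^{\mathcal{V}}\to\R_{\geq0}$, and marginal rewards are denoted by
\[
\Delta(\cS|\cQ)=f(\cS\cup\cQ)-f(\cQ).
\]
We omit braces around single elements. A solution is a set $x=\{x_1,\ldots,x_N\}$ with $x_i\in\cX_i$. For a set $S$ of agents, $x_S=\{x_j:j\in S\}$, and $x_{1:i}=\{x_1,\ldots,x_i\}$. An optimal solution is denoted by $x^*$, and we assume $f(x^*)>0$. We write $(a)_+=\max\{a,0\}$.

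Agent $i$ observes the choices of a set $\cN_i\subseteq\{1,\ldots,i-1\}$ of agents. In the communication graph $G$, agents $j<i$ are adjacent if $j\in\cN_i$. A clique is a set of pairwise adjacent agents.

\begin{definition}[Fractional Clique Cover]
A fractional clique cover assigns weights $y_C\geq0$ to the cliques of $G$ so that $\sum_{C\ni i}y_C\geq1$ for every agent $i$. The least possible total weight is $k^*(G)$.
\end{definition}

The number $k^*(G)$ is rational. It equals $1$ if $G$ is complete, and it is at least $2$ otherwise because no clique covers two non-adjacent agents. We call $k$ \textit{admissible} if $k=1$ or $k$ is a rational number with $k\geq2$.

Fix $\eta\geq1$. A choice $x_i$ is \textit{$\eta$-optimal} for a score $\sigma_i:\cX_i\to\R_{\geq0}$ if $\eta\,\sigma_i(x_i)\geq\sigma_i(v)$ for all $v\in\cX_i$. As in \cite{biggs}, a run of the greedy algorithm is any sequence of choices that are $\eta$-optimal for $\sigma_i(v)=\Delta(v|x_{\cN_i})$.

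\section{Properties of the Objective Function}\label{sec.properties}
All objectives are normalized, meaning $f(\emptyset)=0$, and monotone, meaning that marginal rewards are non-negative.

\begin{definition}[Curvatures \cite{bogunovic}]
For $\alpha\in[0,1]$ and $\beta\in[0,1)$, the class $\cF(\alpha,\beta)$ consists of the normalized, monotone functions such that
\begin{align}
\Delta(v|\cQ)&\geq(1-\alpha)\Delta(v|\cS),\label{eq.alpha}\\
\Delta(v|\cS)&\geq(1-\beta)\Delta(v|\cQ)\label{eq.beta}
\end{align}
whenever $\cS\subseteq\cQ\subseteq\mathcal{V}$ and $v\in\mathcal{V}\setminus\cQ$.
\end{definition}

The least $\alpha$ and $\beta$ valid for a given $f$ are its generalized curvature and inverse generalized curvature. Submodularity is the case $\beta=0$. We exclude $\beta=1$, where \eqref{eq.old1}--\eqref{eq.opt} vanish. Throughout, we abbreviate
\[
c=1-\alpha\in[0,1],\qquad q=\frac{1-\beta}{\eta}\in(0,1].
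\]

\section{Exact Bounds Given a Non-Submodular Objective Function}\label{sec.bounds}

\subsection{Suboptimality of the Greedy Algorithm}

\begin{theorem}\label{thm.greedy}
Let $k$ be admissible. Put $\delta=\alpha$ if $k=1$ and $\delta=(\alpha-\beta)_+$ if $k\geq2$.
\begin{enumerate}[(i)]
\item If $f\in\cF(\alpha,\beta)$ and $k^*(G)=k$, then every run of the greedy algorithm satisfies
\begin{equation}\label{eq.greedy}
\frac{f(x)}{f(x^*)}\geq\frac{ck+\delta}{k/q+\delta}.
\end{equation}
\item The right side of \eqref{eq.greedy} is the infimum of $f(x)/f(x^*)$ over all such instances and runs.
\end{enumerate}
\end{theorem}
The two parts are proved in Appendices \ref{ap.greedy} and \ref{ap.tight}.

At $k=1$, \eqref{eq.greedy} equals \eqref{eq.old1}, which is therefore tight. The reciprocals of \eqref{eq.old2} and \eqref{eq.greedy} are, respectively,
\[
1+\frac{(1/q-c)k}{1-\beta}\quad\text{and}\quad1+\frac{(1/q-c)k}{ck+\delta},
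\]
and $ck+\delta\geq1-\beta+c(k-1)$. For $k\geq2$ and $\alpha<1$ the improvement is thus strict, except when $c=q=1$ and both bounds equal one. For $k\geq2$ and $\alpha=1$ the bounds agree, so the squared factor $(1-\beta)^2$ in \eqref{eq.old2} is a real weakness of the greedy algorithm.

This weakness is caused by additional observations. If $G$ is a disjoint union of $k$ cliques, the proof gives \eqref{eq.greedy} with $\delta=\alpha$. For integer $k\geq2$, our tight instances add at most two incoming links per agent to such a graph, and this lowers $\delta$ to $(\alpha-\beta)_+$. That extra links can hurt was observed for submodular objectives in \cite{downie}.

\subsection{Suboptimality of the Cautious Greedy Algorithm}
We change the score in two ways. An action is credited with its smallest marginal reward over several subsets of the observed choices, and it receives a bonus proportional to its value in isolation.

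\begin{definition}[Cautious Greedy Algorithm]\label{def.cautious}
Fix $\lambda\geq0$ and a fractional clique cover $y$ of weight $k^*(G)$. Let $\cW_i$ be any family of subsets of $\cN_i$ that contains $\emptyset$ and contains $C\cap\cN_i$ for every clique $C\ni i$ with $y_C>0$. In its turn, agent $i$ makes an $\eta$-optimal choice for
\begin{equation}\label{eq.score}
\sigma_i(v)=\min_{S\in\cW_i}\Delta(v|x_S)+\lambda f(v).
\end{equation}
\end{definition}

\begin{theorem}\label{thm.cautious}
Let $f\in\cF(\alpha,\beta)$, $k=k^*(G)$, and $\lambda^*=c(k+q-1)$. For $0\leq\lambda\leq\lambda^*$, every run of the cautious greedy algorithm satisfies
\begin{equation}\label{eq.cautious}
\frac{f(x)}{f(x^*)}\geq\frac{ck+\alpha}{k/q+\alpha/(1+\lambda)}.
\end{equation}
For $\lambda=\lambda^*$, the right side equals \eqref{eq.opt}.
\end{theorem}
Appendix \ref{ap.cautious} contains the proof.

Already at $\lambda=0$, \eqref{eq.cautious} is \eqref{eq.greedy} with $\delta=\alpha$, a single formula for all graphs that reduces to \eqref{eq.old1} at $k=1$. It follows that \eqref{eq.opt} strictly exceeds the exact greedy ratio whenever $0<\alpha<1$, since then $\lambda^*>0$. It also does so when $\alpha=1$, $\beta>0$, and $k\geq2$. In all other cases the two ratios coincide.

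The families $\cW_i$ can be chosen according to what is known about $G$.
\begin{enumerate}[(i)]
\item If $G$ is complete, take $\cW_i=\{\emptyset,\cN_i\}$. The only additional work per action is to evaluate $f(v)$.
\item If $G$ is known, a basic optimal solution of the covering program uses at most $N$ cliques, so $|\cW_i|\leq N+1$ suffices. If an optimal cover is too costly to compute, any cover may be used. The proof then applies with $k$ equal to its weight.
\item If $G$ is unknown, let $\cW_i$ contain all $2^{|\cN_i|}$ subsets of $\cN_i$. The value $\lambda=cq$ is permitted for every graph, and $\lambda=0$ requires no knowledge of any parameter.
\end{enumerate}

\subsection{Optimality Among Local Rules}
To compare arbitrary rules at accuracy $\eta$, we attribute the inaccuracy to the values that the agents receive.

\begin{definition}[Local Rule]\label{def.local}
An instance specifies, for every agent $i$, every $\cT\subseteq\cX_i$, and every feasible $\cQ\subseteq\bigcup_{j\in\cN_i}\cX_j$, an estimate with
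\begin{equation}\label{eq.estimate}
\tilde\Delta_i(\cT|\cQ)\leq\Delta(\cT|\cQ)\leq\eta\,\tilde\Delta_i(\cT|\cQ).
\end{equation}
In its turn, agent $i$ is shown $f(\cQ)$ and $\tilde\Delta_i(\cT|\cQ)$ for all $\cT\subseteq\cX_i$ and $\cQ\subseteq x_{\cN_i}$. A local rule selects $x_i$ as an arbitrary function of these data, the data and choices of all earlier agents, the graph, the action sets, the parameters $\alpha,\beta,\eta$, and shared random bits.
\end{definition}

For $\eta=1$, agent $i$ therefore knows $f$ on all subsets of $\cX_i\cup x_{\cN_i}$. Computation is unrestricted. Evaluating \eqref{eq.score} with the estimates gives a score $\tilde\sigma_i$ with $\tilde\sigma_i\leq\sigma_i\leq\eta\tilde\sigma_i$, and a maximizer of $\tilde\sigma_i$ is $\eta$-optimal for $\sigma_i$. Hence a deterministic local rule guarantees \eqref{eq.opt}.

\begin{theorem}\label{thm.hard}
Fix $\alpha,\beta,\eta$, an admissible $k$, and $\varepsilon>0$. There are action sets and a graph with $k^*(G)=k$ such that, for every local rule, some $f\in\cF(\alpha,\beta)$ and some estimates satisfying \eqref{eq.estimate} give
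\[
\frac{\mathbb{E}[f(x)]}{f(x^*)}\leq q\left(1-\alpha+\frac{\alpha}{k+q}\right)+\varepsilon.
\]
\end{theorem}
Appendix \ref{ap.hard} contains the proof.

Theorems \ref{thm.greedy}(ii) and \ref{thm.hard} concern the worst case over graphs with a given $k^*(G)$, and a particular graph may admit a better ratio. Locality is also essential. For submodular $f$, a centralized algorithm with unrestricted access to $f$ attains $1-\alpha/e-\varepsilon$ \cite{svw}.

\section{Consequences for the Benefit of Search}\label{sec.example}
For the benefit of search objective, \cite{biggs} uses the values $\alpha=1$, $\beta=0.6564$, and $\eta=1.25$. Table \ref{table.values} evaluates the bounds at these values and at a second setting with moderate curvature. In the search application, the cautious rule multiplies the guarantee by more than $2.6$ whenever $G$ is not complete. Because $\lambda^*=0$ there, it can do so without knowing the graph or $\beta$.

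\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$(\alpha,\beta,\eta)$ & $k$ & \cite{biggs} & Thm.~\ref{thm.greedy} & Thm.~\ref{thm.cautious}\\
\hline
 & 1 & 0.216 & 0.216 & 0.216\\
$(1,\,0.6564,\,1.25)$ & 2 & 0.045 & 0.045 & 0.121\\
 & 5 & 0.019 & 0.019 & 0.052\\
\hline
 & 1 & 0.545 & 0.545 & 0.589\\
$(0.5,\,0.25,\,1)$ & 2 & 0.310 & 0.429 & 0.511\\
 & 5 & 0.153 & 0.398 & 0.440\\
\hline
\end{tabular}
\caption{The earlier guarantee, the exact greedy ratio, and the optimal local ratio ($\lambda=\lambda^*$).}
\label{table.values}
\end{table}

\section{CONCLUSIONS}\label{sec.conclusions}
We have determined, as functions of $(\alpha,\beta,\eta,k)$, both the worst-case ratio of the greedy algorithm and the best ratio that any local rule can guarantee. The cautious greedy algorithm attains the latter. When the graph is unknown, our implementation uses exponentially many evaluations in the in-degree, and we leave open whether polynomially many suffice.

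\appendices

\section{Proof of Theorem \ref{thm.greedy}(i)}\label{ap.greedy}
The following lemma is also used in Appendix \ref{ap.cautious}.

\begin{lemma}\label{lem.basic}
Let $f\in\cF(\alpha,\beta)$, let $x$ be any solution, and let $S_i'\subseteq S_i\subseteq\cN_i$ for each $i$. Put $a_i=\Delta(x_i|x_{S_i'})$. Then
\begin{equation}\label{eq.exchange}
f(x^*)\leq f(x)+\sum_i\left[\frac{\Delta(x_i^*|x_{S_i})}{1-\beta}-c\,a_i\right].
\end{equation}
Moreover, for every clique $C$, including the empty one,
\begin{equation}\label{eq.clique}
f(x)\geq\sum_{i\in C}\Delta(x_i|x_{C\cap\cN_i})+c\sum_{i\notin C}a_i.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Expanding $f(x\cup x^*)$ in two ways shows that $f(x^*)-f(x)$ equals
\[
\sum_i\left[\Delta(x_i^*|x\cup x^*_{1:i-1})-\Delta(x_i|x^*\cup x_{1:i-1})\right].
\]
If $x_i\neq x_i^*$, then $x_i^*\notin x$ and $x_i\notin x^*$. By \eqref{eq.beta} and \eqref{eq.alpha}, the $i$th term is then at most the $i$th bracket in \eqref{eq.exchange}. If $x_i=x_i^*$, the $i$th term is zero, while the bracket is non-negative by \eqref{eq.alpha} because $S_i'\subseteq S_i$. This proves \eqref{eq.exchange}.

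For \eqref{eq.clique}, build $x$ by first adding the choices of the agents in $C$ in increasing order, and then the remaining choices in increasing order. An agent $i\in C$ is preceded by exactly $C\cap\cN_i$. An agent $i\notin C$ is preceded by a superset of $S_i'$, so it contributes at least $c\,a_i$ by \eqref{eq.alpha}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm.greedy}(i)]
Apply Lemma \ref{lem.basic} with $S_i'=S_i=\cN_i$, and put $M=\sum_ia_i$. By $\eta$-optimality, $\Delta(x_i^*|x_{\cN_i})\leq\eta a_i$, so \eqref{eq.exchange} gives
\begin{equation}\label{eq.g1}
f(x^*)\leq f(x)+(1/q-c)M.
\end{equation}
Fix an optimal cover $y$. We claim that each clique $C$ with $y_C>0$ satisfies
\begin{equation}\label{eq.g2}
f(x)\geq cM+\delta\sum_{i\in C}a_i.
\end{equation}
If $G$ is complete, or more generally a disjoint union of cliques, take the cover by its components. Then $C\cap\cN_i=\cN_i$ for $i\in C$, and \eqref{eq.clique} is \eqref{eq.g2} with $\delta=\alpha$. For a general graph and $\delta=0$, use \eqref{eq.clique} with the empty clique. For $\delta=\alpha-\beta>0$, use \eqref{eq.clique} together with
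\[
\Delta(x_i|x_{C\cap\cN_i})\geq(1-\beta)a_i=(c+\delta)a_i,
\]
which follows from \eqref{eq.beta}.

Multiplying \eqref{eq.g2} by $y_C$ and summing gives $kf(x)\geq(ck+\delta)M$. Since $ck+\delta>0$ and $1/q\geq c$, substitution in \eqref{eq.g1} yields
\[
\frac{f(x^*)}{f(x)}\leq1+\frac{(1/q-c)k}{ck+\delta}=\frac{k/q+\delta}{ck+\delta}.
\]
\end{IEEEproof}

\section{Proof of Theorem \ref{thm.greedy}(ii)}\label{ap.tight}
We first describe graphs and functions that are also used in Appendix \ref{ap.hard}. The graphs are built from the circular graphs familiar in fractional coloring \cite{fgt}.

Write $k=p/r$ with positive integers $p,r$, where either $p=r=1$ or $p\geq2r$. Call $0,\ldots,p-1$ \textit{blocks}. Two blocks, possibly equal, are \textit{close} if their cyclic distance modulo $p$ is at most $r-1$. The graph $H_m$ has agents $(b,j)$, where $b$ is a block and $1\leq j\leq m$, in lexicographic order. Two agents are adjacent when their blocks are close. The \textit{color} of block $b$ is $\chi(b)=b\bmod(p-r)$, with $\chi(0)=0$ if $p=1$. There are at least $r$ colors.

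\begin{lemma}\label{lem.graph}
\begin{enumerate}[(a)]
\item The blocks $b'<b$ that are close to $b$ carry at most $r-1$ colors, none equal to $\chi(b)$.
\item Suppose $G$ contains $H_m$ as an induced subgraph, and its other agents can be assigned to blocks so that any two agents in close blocks are adjacent. Then $k^*(G)=k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Both claims are immediate if $p=1$, so let $p\geq2r$.

(a) At most $r-1$ blocks satisfy $1\leq b-b'\leq r-1$, and their colors differ from $\chi(b)$ because $r-1<p-r$. Any other block $b'<b$ close to $b$ has $p-r+1\leq b-b'\leq p-1$. It has the same color as the block $b''=b'+p-r$, which satisfies $1\leq b-b''\leq r-1$.

(b) Each of the $p$ cyclic intervals of $r$ blocks is a clique. Giving each weight $1/r$ shows $k^*(G)\leq p/r$. For the converse it suffices to show that a clique contains at most $r$ of the $p$ agents $(b,1)$. By rotation, suppose it contains $(0,1)$. The other blocks close to $0$ form the pairs $\{j,j-r\}$ modulo $p$, for $1\leq j\leq r-1$. The blocks of a pair are at cyclic distance $r$, so the clique contains at most one of the two corresponding agents.
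\end{IEEEproof}

For an integer $h\geq1$, define
\[
\psi_h(t)=\eta\min\{t,h\}+(t-h)_+/q.
\]
The increment $\psi_h(t+1)-\psi_h(t)$ equals $\eta$ for integers $0\leq t<h$ and equals $1/q=\eta/(1-\beta)$ for $t\geq h$.

\begin{IEEEproof}[Proof of Theorem \ref{thm.greedy}(ii)]
Put $\theta=\alpha-\delta$. Then $0\leq\theta\leq\beta$ and $c+\delta+\theta=1$.

\textit{The graph.} If $k=1$, take $G=H_m$ and $d=0$. If $k\geq2$, take $d\geq3$ and $m=\binom d2$, and add $d$ \textit{key agents} to each block. They precede all agents of $H_m$, and any two agents in close blocks are adjacent. In addition, agent $(b,j)$ observes the $j$th of the $m$ pairs of key agents in block $(b+r)\bmod p$, which is not close to $b$. Lemma \ref{lem.graph}(b) gives $k^*(G)=k$.

For $k\geq2$ and an agent $i$ of $H_m$, let $K_i$ be the set of key agents it observes. These sets all have size $(2r-1)d+2$. They are distinct, because the unique partly observed block and the pair observed in it determine $i$. Hence
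\begin{equation}\label{eq.antichain}
K_{i'}\subseteq K_i\ \Longrightarrow\ i'=i.
\end{equation}

\textit{The objective.} Every agent $i$ has a \textit{decoy} action $v_i$. Each agent $i=(b,j)$ with $j\geq2$ also has a \textit{good} action $o_i$. Actions carry labels. The decoy of a key agent has a label of its own. For $i=(b,j)$, the label of $v_i$ is $(\chi(b),j)$ and the label of $o_i$ is $(\chi(b),j-1)$.

For a set $\cS$ of actions, let $s(\cS)$ and $t(\cS)$ count its decoys and good actions, and let $\Lambda(\cS)$ be its set of labels. Put
\[
R=rm+pd,\qquad\rho(\cS)=\min\{|\Lambda(\cS)|,R\}.
\]
For $k\geq2$, let $B(\cS)=1$ if at least one of the following holds, and let $B(\cS)=0$ otherwise:
\begin{itemize}
\item $t(\cS)\geq2$;
\item $|\Lambda(\cS)|\geq R$;
\item $\Lambda(\cS)\supseteq\Lambda(\{v_j:j\in K_i\cup\{i\}\})$ for some agent $i$ of $H_m$.
\end{itemize}
For $k=1$ we have $\theta=0$, and we set $B=0$. Define
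\[
f(\cS)=c\,s(\cS)+\psi_2(t(\cS))+\delta\rho(\cS)+\theta B(\cS).
\]
Every term is normalized and monotone.

\textit{The curvatures.} Fix $\cS\subseteq\cQ$ and $v\notin\cQ$. Write $\rho'$ and $B'$ for the increments of $\rho$ and $B$ on adding $v$. Both take values in $\{0,1\}$, and $\rho'(\cQ)\leq\rho'(\cS)$.

Suppose $v$ is a decoy. Its marginal reward $c+\delta\rho'+\theta B'$ always lies in $[c,1]$, which gives \eqref{eq.alpha}. If $\rho'(\cS)=1$, then $\Delta(v|\cS)\geq1-\theta\geq1-\beta$, which gives \eqref{eq.beta}. If $\rho'(\cS)=0$, then $\cS$ already has the label of $v$ or has at least $R$ labels. In either case $\rho'=B'=0$ at both $\cS$ and $\cQ$, so both marginal rewards equal $c$.

Suppose $v$ is good. Write $\Delta(v|\cdot)=e(\cdot)+\delta\rho'(\cdot)$, where $e$ is the increment of $\psi_2$ plus $\theta B'$. On sets with $t\geq2$ we have $B'=0$ and $e=1/q$. On sets with $t\leq1$ we have
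\[
\eta\leq e\leq\eta+\theta\leq\eta(1+\beta)\leq1/q.
\]
Thus $(1-\beta)e(\cQ)\leq\eta\leq e(\cS)$, which together with $\rho'(\cQ)\leq\rho'(\cS)$ gives \eqref{eq.beta}. Next let $e_0\geq1$ be the increment of $\psi_2$ at $t(\cS)$. Then $\Delta(v|\cQ)\geq e_0$ and $\Delta(v|\cS)\leq e_0+\alpha\leq(1+\alpha)e_0$. Since $(1-\alpha)(1+\alpha)\leq1$, this gives \eqref{eq.alpha}. Hence $f\in\cF(\alpha,\beta)$.

\textit{The run.} We show that all agents may choose their decoys. Key agents have no alternative. Let $i=(b,j)$, suppose that all earlier agents chose decoys, and put $\cQ=x_{\cN_i}$. By Lemma \ref{lem.graph}(a), $\Lambda(\cQ)$ omits the label of $v_i$, and
\[
|\Lambda(\cQ)|\leq pd+(r-1)m+j-1<R.
\]
For $k\geq2$, these facts and \eqref{eq.antichain} give $B(\cQ)=0$, while $B(\cQ\cup v_i)=1$. For every $k$ we therefore have $\Delta(v_i|\cQ)=c+\delta+\theta=1$. If $j\geq2$, the label of $o_i$ is carried by $v_{(b,j-1)}\in\cQ$. Adding $o_i$ changes neither $\rho$ nor $B$, so $\Delta(o_i|\cQ)=\eta$. Thus $v_i$ is $\eta$-optimal.

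\textit{The ratio.} The good actions form a feasible set with at least $r(m-1)$ labels. Consequently,
\begin{align*}
f(x)&\leq cp(m+d)+\delta(rm+pd)+\theta,\\
f(x^*)&\geq\big(p(m-1)-2\big)/q+\delta r(m-1).
\end{align*}
As $m\to\infty$ we have $d/m\to0$, so the quotient of the right sides tends to $(cp+\delta r)/(p/q+\delta r)$. This is the right side of \eqref{eq.greedy}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm.cautious}}\label{ap.cautious}
\begin{IEEEproof}
Put $a_i=f(x_i)$ and $b_i=\min_{S\in\cW_i}\Delta(x_i|x_S)$, and let $M=\sum_ia_i$ and $P=\sum_ib_i$. By \eqref{eq.alpha} and $\emptyset\in\cW_i$,
\begin{equation}\label{eq.ab}
c\,a_i\leq b_i\leq a_i.
\end{equation}
Apply Lemma \ref{lem.basic} with $S_i'=\emptyset$ and with $S_i\in\cW_i$ minimizing $\Delta(x_i^*|x_{S_i})$. By \eqref{eq.beta},
\[
f(x^*)=\sum_i\Delta(x_i^*|x^*_{1:i-1})\leq\frac{1}{1-\beta}\sum_if(x_i^*).
\]
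Adding $\lambda$ times this inequality to \eqref{eq.exchange} gives
\[
(1+\lambda)f(x^*)\leq f(x)+\frac{1}{1-\beta}\sum_i\sigma_i(x_i^*)-cM.
\]
By $\eta$-optimality, $\sum_i\sigma_i(x_i^*)\leq\eta(P+\lambda M)$. Multiplying by $q$, we obtain
\begin{equation}\label{eq.c1}
q(1+\lambda)f(x^*)\leq qf(x)+P+(\lambda-qc)M.
\end{equation}

If $y_C>0$, then $C\cap\cN_i\in\cW_i$ for all $i\in C$, so \eqref{eq.clique} implies
\[
f(x)\geq cM+\sum_{i\in C}(b_i-c\,a_i).
\]
The summands are non-negative by \eqref{eq.ab}. Multiplying by $y_C$ and summing over $C$ therefore gives
\begin{equation}\label{eq.c2}
kf(x)\geq P+c(k-1)M.
\end{equation}

Let $\mu=(1+\lambda-qc)/(ck+\alpha)$. Since $qc\leq1$ and $1+\lambda^*-qc=ck+\alpha$, we have $0\leq\mu\leq1$. Using $ck+\alpha=1+c(k-1)$, then \eqref{eq.c2} and $P\leq M$, we find
\begin{align*}
&P+(\lambda-qc)M\\
&\quad=\mu\big(P+c(k-1)M\big)+(1-\mu)(P-M)\\
&\quad\leq\mu kf(x).
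\end{align*}
Substitution in \eqref{eq.c1} yields
\[
q(1+\lambda)f(x^*)\leq\frac{q\alpha+(1+\lambda)k}{ck+\alpha}\,f(x),
\]
which is \eqref{eq.cautious}.

Finally, $1+\lambda^*=\alpha+c(k+q)$, and hence $q\alpha+(1+\lambda^*)k=(k+q)(ck+\alpha)$. At $\lambda=\lambda^*$ the ratio is therefore $q(1+\lambda^*)/(k+q)$, which is \eqref{eq.opt}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm.hard}}\label{ap.hard}
\begin{IEEEproof}
We use $p$, $r$, $H_m$, $\chi$, and $\psi_h$ from Appendix \ref{ap.tight}. All asymptotics are for $m\to\infty$ with the other parameters fixed. Put
\[
L=\lceil m^{2/3}\rceil,\qquad w=\lceil qrm\rceil,\qquad R=r(m+L).
\]

\textit{The graph.} Call the agents of $H_m$ \textit{early}. Append $w$ \textit{late} agents, each observing all its predecessors. Then $N=pm+w$, and $k^*(G)=k$ by Lemma \ref{lem.graph}(b).

\textit{The objective.} Every agent has $L$ actions. One of them, $o_i$, is \textit{good}, and the rest are \textit{decoys}. The $o_i$ are drawn uniformly and independently. For a set of actions, let $t$ and $u$ count the good actions of early and late agents, respectively. Let $s$ count all decoys, let $\bar s$ count the decoys of late agents, and let $s_\ell$ count the decoys of early agents in blocks of color $\ell$. Define the set functions
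\begin{align*}
z&=\sum_\ell\min\{s_\ell,m+L\}+\bar s+\psi_L(u),\\
f&=c\,\big(s+\psi_L(u)\big)+\alpha\min\{z,R\}+\psi_L(t).
\end{align*}
Both are normalized and monotone.

\textit{The curvatures.} For $v\notin\cS$ we can write $\Delta(v|\cS)=A(\cS)D(\cS)$ as follows.
\begin{itemize}
\item If $v$ is good and early, $A$ is the increment of $\psi_L$ at $t$, and $D=1$.
\item If $v$ is good and late, $A$ is the increment of $\psi_L$ at $u$, and $D=c+\alpha\min\{1,(R-z)_+/A\}$.
\item If $v$ is a decoy, $A=1$ and $D=c+\alpha\min\{z',(R-z)_+\}$. Here $z'\in\{0,1\}$ is the increment of $z$ on adding $v$, which is non-increasing in $\cS$.
\end{itemize}
In each case $A$ is non-decreasing in $\cS$ and varies by a factor of at most $1/(1-\beta)$, while $D$ is non-increasing and lies in $[c,1]$. These properties imply \eqref{eq.alpha} and \eqref{eq.beta}, so $f\in\cF(\alpha,\beta)$.

\textit{The estimates.} Let $i,\cT,\cQ$ be as in Definition \ref{def.local}. If $\cQ$ has at least $L$ good actions, let the estimate be exact. Otherwise, put $\tau=|\cT|+\eta-1$ if $o_i\in\cT$, and $\tau=|\cT|$ if not. In both cases $|\cT|\leq\tau\leq\eta|\cT|$.

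Suppose $i$ is early and lies in block $b$. Then $\cQ\cup\cT$ contains only actions of early agents. By Lemma \ref{lem.graph}(a), it involves at most $r$ colors, and at most $m-1+L$ of its actions have color $\chi(b)$. Hence $z(\cQ\cup\cT)\leq R$, and each decoy of $\cT$ adds exactly $c+\alpha=1$. The good action adds $\eta$. Thus $\Delta(\cT|\cQ)=\tau$, and the estimate $\tilde\Delta_i(\cT|\cQ)=|\cT|$ satisfies \eqref{eq.estimate}.

Suppose $i$ is late. Then $\Delta(\cT|\cQ)=\varphi(\tau)$, where
\[
\varphi(\xi)=c\,\xi+\alpha\min\{\xi,(R-z(\cQ))_+\}.
\]
This function is non-decreasing and satisfies $\varphi(\eta\xi)\leq\eta\varphi(\xi)$ for $\xi\geq0$. Therefore the estimate $\tilde\Delta_i(\cT|\cQ)=\varphi(|\cT|)$ satisfies \eqref{eq.estimate}.

\textit{Few good actions are chosen.} Fix a local rule, and let $E_i$ be the event that fewer than $L$ of $x_1,\ldots,x_{i-1}$ are good. The data and choices of agents $1,\ldots,i-1$, and hence $E_i$, are determined by the random bits and $o_1,\ldots,o_{i-1}$. On $E_i$, the estimates shown to agent $i$ do not depend on $o_i$, so $x_i$ is determined by the same variables. It follows that
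\[
\Pr(E_i\text{ and }x_i=o_i)\leq1/L.
\]
If $x$ contains at least $L$ good actions, then $L$ of these $N$ events occur. By Markov's inequality, this has probability at most $N/L^2=O(m^{-1/3})$.

\textit{The ratio.} If $x$ contains fewer than $L$ good actions, then
\begin{align*}
f(x)&\leq cN+\alpha R+\eta L\\
&=\big(c(p+qr)+\alpha r\big)m+o(m).
\end{align*}
On the other hand, $\psi_L(w)\geq rm-L/q$ and $R\geq rm$. Evaluating $f$ on all good actions gives
\begin{align*}
f(x^*)&\geq(c+\alpha)(rm-L/q)+(pm-L)/q\\
&=(r+p/q)m-o(m).
\end{align*}
Since $f(x)\leq f(x^*)$ always holds, averaging over the good actions and the random bits yields
\begin{align*}
\mathbb{E}\left[\frac{f(x)}{f(x^*)}\right]&\leq\frac{c(p+qr)+\alpha r}{r+p/q}+o(1)\\
&=q\left(c+\frac{\alpha}{k+q}\right)+o(1).
\end{align*}
The error term does not depend on the rule. Choose $m$ so that it is at most $\varepsilon$. Some fixed choice of the good actions then satisfies the claimed bound.
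\end{IEEEproof}

Theorems \ref{thm.greedy}(ii) and \ref{thm.hard} remain true if the curvatures must equal $\alpha$ and $\beta$ exactly. Append four agents, each with one action and each observing all its predecessors. Group their actions into two pairs and add a separate term to $f$ for each pair. A single action is worth $1$, the first pair is worth $2-\alpha$, and the second pair is worth $1+1/(1-\beta)$. This forces both curvatures and changes neither $k^*(G)$ nor the limiting ratios.

\begin{thebibliography}{99}

\bibitem{fisher}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' in {\em Polyhedral Combinatorics}, pp.~73--87, Springer, 1978.

\bibitem{conforti}
M.~Conforti and G.~Cornu\'ejols, ``Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem,'' {\em Discrete Applied Mathematics}, vol.~7, no.~3, pp.~251--274, 1984.

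\bibitem{singh}
A.~Singh, A.~Krause, C.~Guestrin, and W.~J. Kaiser, ``Efficient informative sensing using multiple robots,'' {\em Journal of Artificial Intelligence Research}, vol.~34, pp.~707--755, 2009.

\bibitem{gharesifard}
B.~Gharesifard and S.~L. Smith, ``Distributed submodular maximization with limited information,'' {\em IEEE Transactions on Control of Network Systems}, vol.~5, no.~4, pp.~1635--1645, 2018.

\bibitem{grimsman}
D.~Grimsman, M.~S. Ali, J.~P. Hespanha, and J.~R. Marden, ``The impact of information in distributed submodular maximization,'' {\em IEEE Transactions on Control of Network Systems}, vol.~6, no.~4, pp.~1334--1343, 2019.

\bibitem{bai}
W.~Bai and J.~Bilmes, ``Greed is still good: Maximizing monotone submodular+supermodular (BP) functions,'' in {\em Proc. ICML}, pp.~304--313, 2018.

\bibitem{gatmiry}
K.~Gatmiry and M.~Gomez-Rodriguez, ``The network visibility problem,'' {\em ACM Transactions on Information Systems}, vol.~40, no.~2, pp.~1--42, 2021.

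\bibitem{nong}
Q.~Nong, T.~Sun, S.~Gong, Q.~Fang, D.~Du, and X.~Shao, ``Maximize a monotone function with a generic submodularity ratio,'' in {\em Proc. AAIM}, pp.~249--260, 2019.

\bibitem{biggs}
B.~Biggs, J.~McMahon, P.~Baldoni, and D.~J. Stilwell, ``Non-submodular maximization via the greedy algorithm and the effects of limited information in multi-agent execution,'' arXiv:2210.09868, 2022.

\bibitem{bogunovic}
I.~Bogunovic, J.~Zhao, and V.~Cevher, ``Robust maximization of non-submodular objectives,'' in {\em Proc. AISTATS}, pp.~890--899, 2018.

\bibitem{sun}
H.~Sun, D.~Grimsman, and J.~R. Marden, ``Distributed submodular maximization with parallel execution,'' in {\em Proc. American Control Conference}, 2020.

\bibitem{konda}
R.~Konda, R.~Chandan, D.~Grimsman, and J.~R. Marden, ``Optimal utility design of greedy algorithms in resource allocation games,'' arXiv:2204.10364, 2022.

\bibitem{svw}
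M.~Sviridenko, J.~Vondr\'ak, and J.~Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' {\em Mathematics of Operations Research}, vol.~42, no.~4, pp.~1197--1218, 2017.

\bibitem{origin}
``The origin matters: Optimal approximation for monotone submodular maximization with feasible queries,'' arXiv:2612.41940.

\bibitem{nw}
G.~L. Nemhauser and L.~A. Wolsey, ``Best algorithms for approximating the maximum of a submodular set function,'' {\em Mathematics of Operations Research}, vol.~3, no.~3, pp.~177--188, 1978.

\bibitem{downie}
A.~Downie, B.~Gharesifard, and S.~L. Smith, ``A programming approach for worst-case studies in distributed submodular maximization,'' in {\em Proc. IEEE Conference on Decision and Control}, 2022.

\bibitem{fgt}
E.~R. Scheinerman and D.~H. Ullman, {\em Fractional Graph Theory}. Wiley, 1997.

\end{thebibliography}

\end{document}
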